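\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,thm-restate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Beyond Pairwise Disagreement: The Sample Complexity of\\ Exact Learning up to a Doubly Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact learner must recover its target on every input. Gy\"orgy, Lattimore, Lazi\'c and Szepesv\'ari showed that this takes at least $1/(2\Delta)$ random examples, where $\Delta$ is the least probability with which two members of the hypothesis class $\cH$ disagree. They also showed that a symmetric learner pays this price on a single target, with $\cH$ the orbit of that target. Their bound can be too small by a factor of order $\log|\cH|$. We introduce a quantity $\Lambda\ge2/\Delta$, which depends on the input distribution only through averages over one example, and prove that the optimal sample size $n^*$ satisfies
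\[
\Lambda/32\;\le\;n^*\;\le\;384\,\Lambda\log\log\bigl(4\min\{1/\Delta,|\cH|\}\bigr)
\]
in both settings. The gap is therefore at most doubly logarithmic in the sample size, however large the class or the symmetry group is. No formula that is quasi-convex in the input distribution has a gap of smaller order. As a consequence, mixing data sources that each permit exact learning from $n$ examples raises the sample size to at most $O(n\log\log n)$, and this is sharp.
\end{abstract}

\section{Introduction}

\emph{Exact learning} is the task of recovering a rule from examples with no error on any input. \citet{gyorgy} argue that this is the right goal for systems that must reason deductively. They support their position with two lower bounds. Their Theorem~3.2 says that identifying a member of a class $\cH$ takes at least $1/(2\Delta)$ random examples, where $\Delta$ is the smallest disagreement probability in $\cH$. Their Theorem~3.3 turns this into a statement about one task: a learner that respects a group $G$ of symmetries cannot learn $h$ without telling it apart from every other function $gh$. The second result covers neural networks that treat input coordinates, tokens or labels interchangeably.

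Both bounds look at one pair of hypotheses. A learner has to eliminate all rivals of the target, and the true cost can be larger by a factor of order $\log|\cH|$. The standard tools recover part of this factor. The optimal PAC bound of \citet{hanneke} limits it to the order of the VC dimension. Counting hypotheses in small balls, as in the local entropy method \citep{yang,lilong}, gives an upper bound through a union bound and a lower bound through Fano's inequality. These two are within a factor of order $\log(2/\Delta)$ of each other.

Each of them can be off by that much. For indicators of single points on a domain of size $d$, the union bound asks for order $d\log d$ uniform examples, although $2d$ suffice. For indicators of sets of size $d/2$, Fano's inequality with the information in a single example gives order $d$, although order $d\log d$ is needed. In the second problem no particular ambiguity is likely to persist, but there are so many unrelated ambiguities that one of them does. We give a general meaning to ``unrelated'' and prove the following.
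\begin{quote}
\textbf{Exact learning is slow when there is a well-spread family of sets of hypotheses, each of which a random example does little to split. Up to a factor of order $\log\log(4/\Delta)$, this is the only reason it can be slow.}
\end{quote}
To our knowledge, the smallest gap previously known in terms of $\Delta$ was the logarithmic one above.

Section~\ref{sec:def} defines these families, which we call obstructions. Section~\ref{sec:main} states the lower and upper bounds, first for classes and then for symmetric learners. Section~\ref{sec:app} gives two applications and shows that the double logarithm is necessary. Section~\ref{sec:alt} discusses limitations and Section~\ref{sec:conc} concludes. Further related work and all proofs are in the appendix.

\section{From pairs of hypotheses to obstructions}\label{sec:def}

Let $\rho$ be a distribution on $\cX$, let $X\sim\rho$, and let $\cH$ be a finite class of at least two measurable maps $\cX\to\{0,1\}$. We assume that
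\[
\Delta=\min_{f\ne f'\in\cH}\PP(f(X)\ne f'(X))>0 .
\]
Nothing is lost by these assumptions, since no finite sample size suffices when $\cH$ is infinite or $\Delta=0$. All logarithms are to base two.

A learner, which may randomize, receives $n$ independent inputs from $\rho$ labeled by a target $f\in\cH$. It succeeds if it returns $f$. Let $p_n$ be the largest success probability that one learner can guarantee for all targets. The \emph{critical sample size} is
\[
n^*=n^*(\cH,\rho)=\min\{n:p_n\ge3/4\}.
\]

\paragraph{Disagreement within a set}
For nonempty $W\subset\cH$, let $q_W(x,y)$ be the fraction of members of $W$ that give $x$ the label $y$. With $F$ uniform on $W$ and independent of $X$, define
\[
d_\theta(W)=\E\bigl[1-q_W(X,F(X))^\theta\bigr],\qquad\theta>0 .
\]
Thus $d_1(W)$ is the probability that two independent members of $W$ disagree at $X$. The function $\theta\mapsto1-q^\theta$ is concave and nondecreasing, and vanishes at zero. Hence, for $|W|\ge2$,
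\begin{equation}\label{eq:d}
d_\theta(W)\text{ is nondecreasing in }\theta,\qquad
d_\theta(W)/\theta\text{ is nonincreasing in }\theta,\qquad
\Delta/2\le d_1(W)\le1/2 .
\end{equation}

\paragraph{Obstructions}
For a partition $\cP$ of $\cH$, write $\cP(f)$ for the part that contains $f$.

\begin{definition}\label{def:obs}
Let $m\ge1$ be an integer and $0<\eps\le1/2$. An \emph{$(m,\eps)$-obstruction} is a random set $W\subset\cH$, always of size at least $2^m$, with the following properties.
\begin{enumerate}
\item[(i)] $\E\,d_{m/\log|W|}(W)\le\eps$.
\item[(ii)] For every fixed partition $\cP$ of $\cH$ into parts of size at most $\eps^{-m}$, and for $F$ uniform on $W$,
\[
\PP\Bigl(|W\cap\cP(F)|>\sqrt{|W|}\Bigr)\le2^{1-m}.
\]
\end{enumerate}
Let $\Lambda=\Lambda(\cH,\rho)$ be the supremum of $m/\eps$ over all obstructions.
\end{definition}

Condition (i) says that one example does little to split $W$. Condition (ii) says that $W$ is spread out, so that a short list containing the target rarely contains much of $W$. It is a combinatorial expansion property and refers neither to inputs nor to labels.

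For $m=1$, condition (ii) always holds and we recover the familiar bounds. A closest pair is a $(1,\Delta/2)$-obstruction, so $\Lambda\ge2/\Delta$. More generally, every fixed set with $|W|\ge2$ gives
\begin{equation}\label{eq:fano}
\Lambda\ \ge\ \frac1{d_{1/\log|W|}(W)}\ \ge\ \frac{\log|W|}{I(F;X,F(X))},
\end{equation}
where $I$ is mutual information and the second step uses $1-q^\theta\le\theta\log(1/q)$. The right-hand side is the ratio in Fano's inequality. The new lower bounds come from large $m$.

\section{Obstructions determine the critical sample size}\label{sec:main}

We begin with the lower bound.

\begin{restatable}[Obstructions delay every learner]{theorem}{lowerthm}\label{thm:lower}
Suppose that there is an $(m,\eps)$-obstruction. Then $p_n\le2^{-m}+n\eps$ for all $n$. If $m\ge8$ and $n\le m/(32\eps)$, then $p_n\le4\cdot2^{-m/2}$. Consequently $n^*\ge\Lambda/32$.
\end{restatable}

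For a closest pair the first inequality reads $p_n\le(1+n\Delta)/2$. This gives $n^*\ge1/(2\Delta)$, which is Theorem~3.2 of \citet{gyorgy} with the same constant. The second inequality reaches sample sizes larger by a factor of order $m$.

At those sample sizes a given set $W$ may stay unresolved with probability only $2^{-\Theta(m)}$, so we need a way to see events this rare. The next result provides it. It says that doubling the sample turns a moderate success probability into a very high one, if a list is accepted as the answer.

\begin{restatable}{proposition}{listprop}\label{prop:list}
Let $n\ge0$, $m\ge1$ and $0<\eps\le1/2$. There is a deterministic rule that maps $2n$ examples to a list of at most $\eps^{-m}$ hypotheses consistent with them, such that every target is missing from its list with probability at most $2^{1-m}e^{8n\eps}/p_n$.
\end{restatable}

A list this reliable must often contain much of $W$ when $W$ is unresolved, and condition (ii) forbids that. The converse to Theorem~\ref{thm:lower} is as follows.

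\begin{restatable}[Without obstructions, exact learning is fast]{theorem}{upperthm}\label{thm:upper}
For every $\cH$ and $\rho$,
\[
n^*\le384\,\Lambda\log\log\bigl(4\min\{1/\Delta,|\cH|\}\bigr).
\]
\end{restatable}

The proof reads the sample in batches and discards, before each batch, the sets of hypotheses that split too slowly. Among the remaining hypotheses, each batch doubles the order of the moment of the number of candidates that we can control. The same moment bounds show that the discarded sets would form an obstruction if they covered much of the class.

Since $1/\Delta\le2n^*$, the two theorems are within a factor $O(\log\log(8n^*))$ of each other.

\paragraph{Task-specific bounds for symmetric learners}
Let a group $G$ act on inputs and on labels, and hence on datasets. It acts on functions by $(gh)(x)=g\,h(g^{-1}x)$. A learner $\cA$ is \emph{$G$-symmetric} if $\cA(g\cD)$ and $g\cA(\cD)$ have the same law for every $g$ and every dataset $\cD$. When $\rho$ is $G$-invariant, the orbit $Gh$ has $\Delta=\min_{g:\,gh\ne h}\PP(h(X)\ne(gh)(X))$.

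\begin{restatable}[Critical sample size of symmetric learners]{theorem}{symthm}\label{thm:sym}
Let $\rho$ be $G$-invariant and let the orbit $\cH=Gh$ satisfy the assumptions of Section~\ref{sec:def}. The least sample size with which some $G$-symmetric learner returns the target $h$ with probability at least $3/4$ lies between
\[
\Lambda/32\qquad\text{and}\qquad384\,\Lambda\log\log\bigl(4\min\{1/\Delta,|Gh|\}\bigr).
\]
If $Gh$ has an $(m,\eps)$-obstruction with $m\ge8$, then every $G$-symmetric learner given at most $m/(32\eps)$ examples returns $h$ with probability at most $4\cdot2^{-m/2}$.
\end{restatable}

Consider learners that are symmetric under permutations of $d$ variables. The elementary upper bound exceeds the lower bound of \citet{gyorgy} by a factor of up to order $d\log d$. The gap in Theorem~\ref{thm:sym} is always $O(\log d)$, and it is $O(\log\log d)$ for every task that such learners can solve with polynomially many examples.

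\section{Beyond one symmetry and one distribution}\label{sec:app}

\paragraph{Many symmetries cost more than one}
One symmetry that changes the target with probability at most $r$ forces order $1/r$ examples. Many commuting symmetries of this kind force a logarithmic factor more. No assumption on how their disagreement regions overlap is needed.

\begin{restatable}{corollary}{swapcor}\label{cor:swap}
In the setting of Theorem~\ref{thm:sym}, let $g_1,\dots,g_N\in G$ be commuting involutions such that the $2^N$ functions $g_1^{v_1}\cdots g_N^{v_N}h$, $v\in\{0,1\}^N$, are distinct. Suppose that $\PP(h(X)\ne(g_ih)(X))\le r\le1/4$ for all $i$. Then $Gh$ has an $(m,2r)$-obstruction for every integer $m\ge1$ with $8^m\log(1/(2r))\le N$. In particular, every $G$-symmetric learner needs at least $m/(64r)$ examples to return $h$ with probability $3/4$.
\end{restatable}

For example, let $\rho$ be uniform on the $d$ one-hot vectors, with $d$ even, and let $h(x)=\sind(x_1+\dots+x_{d/2}\ge1)$. The swaps of coordinates $i$ and $i+d/2$ give $N=d/2$ and $r=2/d$. So $\Lambda=\Omega(d\log d)$, which matches the time needed to see every input. The pairwise bound is $d/4$. The ratio of entropy to single-example information is at most $d$ under every prior, because $H(F)\le\sum_xH(F(x))=d\,I(F;X,F(X))$. Thus $\Lambda$ can exceed all such ratios by a factor of order $\log(1/\Delta)$.

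\paragraph{Mixing data sources}
Training sets are often drawn from a mixture of sources. Even if each source is good for exact learning, a sample from the mixture may contain very few examples from any one of them. The possible harm is small, whatever the number of sources.

\begin{restatable}{corollary}{mixcor}\label{cor:mix}
Let $\rho$ be a convex combination of $\rho_1,\dots,\rho_k$, and suppose that $n^*(\cH,\rho_i)\le n$ for all $i$. Then $\Lambda(\cH,\rho)\le\max_i\Lambda(\cH,\rho_i)$, and $n^*(\cH,\rho)\le Cn\log\log(8n)$ for a universal constant $C$.
\end{restatable}

\paragraph{The double logarithm is necessary}
The loss from mixing does occur, even for orbits and invariant distributions.

\begin{restatable}{proposition}{sharpprop}\label{prop:sharp}
For every integer $s>8$ there are an orbit $\cH$ of size $4^s$ and invariant distributions $\rho_a$, $a\in\{0,1\}^s$, whose average $\rho$ has $\Delta=2^{-s}$, such that
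\[
n^*(\cH,\rho_a)\le5\cdot2^s\quad\text{for all }a,\qquad\qquad n^*(\cH,\rho)\ge2^s(\log s-3)/10 .
\]
\end{restatable}

Here $\Lambda(\cH,\rho)\le160\cdot2^s$, so Theorem~\ref{thm:upper} and Corollary~\ref{cor:mix} are both sharp up to constants. More generally, call a formula $\Phi(\cH,\rho)$ \emph{quasi-convex} if its value at a mixture is at most its largest value at a component. The pairwise bound, Fano's ratio, the sample size given by the union bound, and $\Lambda$ all have this property. If a quasi-convex $\Phi$ is a lower bound on $n^*$, then it is at most $5\cdot2^s$ at $\rho$. It therefore misses $n^*$ by a factor $\Omega(\log\log(1/\Delta))$.

\section{Alternative views}\label{sec:alt}

\paragraph{A characterization should be tight up to a constant}
We do not achieve this in general, although we do when $\Delta$ is bounded away from zero. Proposition~\ref{prop:sharp} shows that a constant-factor formula would have to give up quasi-convexity. In particular, it could not be a supremum of reciprocals of single-example averages.

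\paragraph{The formula is hard to evaluate}
We give no efficient algorithm for computing $\Lambda$. A lower bound, however, needs only one obstruction, and checking an obstruction involves no analysis of a sample of size $n$. Theorem~\ref{thm:upper} guarantees that a nearly optimal proof of this form always exists.

\paragraph{Practical learners may do worse}
The lower bound applies to every symmetric training procedure. The upper bound is attained by a learner that knows the orbit. So Theorem~\ref{thm:sym} measures the cost of symmetry alone, and gradient descent may need more data for other reasons.

\section{Conclusion}\label{sec:conc}
The critical sample size of exact learning is determined, up to a doubly logarithmic factor, by how slowly single examples split sets of hypotheses and by how well those sets are spread. The same description gives the cost of symmetry on an individual task. It would be interesting to extend it to noisy labels and to input distributions that lack the symmetries of the learner.

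\appendix
\section{Further Related Works}

Learning under a fixed distribution was related to covering numbers by \citet{benedek}. Localized versions appear in \citet{lilong} and, for bounded noise, in \citet{zh}. \citet{scarlett} survey Fano's method. The reduction from a symmetric learner to an orbit is standard \citep{ng,lza,abbe}, and we claim no novelty for it.

Up to normalization, $d_\theta$ is an average of the entropy of \citet{havrda}, also called Tsallis entropy. The use of such powers in converse bounds goes back to \citet{arimoto}, and the first inequality of Theorem~\ref{thm:lower} is an argument of that type. For two hypotheses, \citet{pensia} characterize the sample complexity of testing by a divergence whose order depends logarithmically on the prior, much as our order depends on $|W|$.

The closest precedent for Proposition~\ref{prop:list} is an inequality of \citet{samorodnitsky}. For binary linear codes, it bounds the expected number of codewords consistent with the unerased symbols in terms of the conditional entropy at a higher erasure rate. It suggested to us that a constant factor in the sample size should buy an exponential moment. Our argument needs no linear structure, and Lemma~\ref{lem:moment} is in the spirit of ``control by several points'' \citep{talagrand}. In the upper bound, raising the order of a moment over time is the idea behind hypercontractivity \citep{gross}, and removing pieces until none is left resembles the decompositions used in cut sparsification \citep{benczur}.

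\section{Proofs}

A finite set $S\subset\cX$ splits $\cH$ into \emph{cells}, the classes of hypotheses that agree on $S$. For $\cF\subset\cH$, let $N(\cF,S)$ be the number of cells that meet $\cF$. We write $S_n$ for the set formed by $n$ independent draws from $\rho$.

\begin{lemma}\label{lem:rank}
For every $n$ the following hold.
\begin{enumerate}
\item[(a)] $p_n=\min_{\emptyset\ne\cF\subset\cH}\E N(\cF,S_n)/|\cF|$, and the ratio is the best success probability for a uniform target from $\cF$.
\item[(b)] There are functions $u_f(S)\in[0,1]$, nondecreasing in $S$, that sum to one over each cell of $S$ and satisfy $\E u_f(S_n)\ge p_n$ for all $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under a prior $\pi$, the best success probability is $b(\pi)=\E\sum_C\max_{f\in C}\pi(f)$, where $C$ ranges over the cells of $S_n$. It is attained by fixing an ordering of $\cH$ and returning the first consistent hypothesis. By the minimax theorem for the finite game between orderings and targets, some random ordering succeeds on every target with probability at least $\min_\pi b(\pi)$. No learner can guarantee more, so $p_n=\min_\pi b(\pi)$. For (b), let $u_f(S)$ be the probability that $f$ comes first in its cell under this random ordering.

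For (a), put $\cF_s=\{f:\pi(f)>s\}$. Then $b(\pi)=\int_0^1\E N(\cF_s,S_n)\,ds$ and $\int_0^1|\cF_s|\,ds=1$. So $b(\pi)$ is at least the stated minimum, and a uniform prior on a minimizing $\cF$ attains it.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $K\ge1$. Let $\phi$ be a positive, bounded, nondecreasing function of finite sets such that $\E\,\phi(S\cup\{X\})^K\le4\phi(S)^K$ for every $S$. Then
\[
\E\phi(S_n)\cdot\E\bigl[1/\phi(S_{2n})\bigr]\le(1+8\cdot2^{-K})^n .
\]
\end{lemma}
\begin{proof}
Define $T\phi(S)=\E\phi(S\cup\{X\})$. By Minkowski's inequality, $T\phi$ satisfies the same hypotheses as $\phi$. We claim that
\begin{equation}\label{eq:step}
T^2(1/\phi)\le(1+8\cdot2^{-K})/T\phi .
\end{equation}
Applying this to $\phi,T\phi,\dots,T^{n-1}\phi$ gives $T^{2n}(1/\phi)\le(1+8\cdot2^{-K})^n/T^n\phi$. At the empty set, this is the lemma.

To prove \eqref{eq:step}, fix $S$ and draw $X_1,X_2,X_3$ independently. Put $R_i=\phi(S\cup\{X_i\})/\phi(S)\ge1$ and $\bar R_i=\min\{R_i,2\}$. Monotonicity of $\phi$ gives
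\[
T\phi(S)\cdot T^2(1/\phi)(S)\le\E\frac{R_3}{\max\{R_1,R_2\}}
\le\E\frac{\bar R_3}{\max\{\bar R_1,\bar R_2\}}+\E(R_3-2)_+ .
\]
Since $(R-2)_+\le2(R/2)^K$, the last term is at most $8\cdot2^{-K}$. For the other term, condition on the sorted values $a\le b\le c$ of the $\bar R_i$. By exchangeability, the conditional expectation is
\[
\frac13\Bigl(\frac cb+\frac bc+\frac ac\Bigr)\le\frac13\Bigl(z+\frac2z\Bigr)\le1,
\qquad\text{where }z=c/b\in[1,2].\qedhere
\]
\end{proof}

\listprop*
\begin{proof}
Take $u_f$ from Lemma~\ref{lem:rank} and define, for a fixed set $S$,
\[
U_f(S)=\sum_{k\ge0}4^{-k}\,\E u_f(S\cup S_k).
\]
This function is bounded and nondecreasing. It is positive, because $\Delta>0$ makes $f$ alone in its cell with positive probability for large $k$. Shifting the index shows that $\E U_f(S\cup\{X\})\le4U_f(S)$.

Adding $k$ inputs splits a cell $C$ of $S$ into at most $2^k$ cells. Hence
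\[
\sum_{f\in C}U_f(S)\le\sum_{k\ge0}4^{-k}2^k=2 .
\]
The rule lists the consistent hypotheses $f$ with $U_f(S_{2n})\ge2\eps^m$. There are at most $\eps^{-m}$ of them.

Fix a target $f$, and let $K=\log(1/\eps)\ge1$ and $\phi=U_f^{1/K}$. Since $\phi\ge u_f^{1/K}\ge u_f$, we have $\E\phi(S_n)\ge p_n$. Lemma~\ref{lem:moment} then gives $\E[1/\phi(S_{2n})]\le e^{8n\eps}/p_n$. If $f$ is not listed, then $\phi(S_{2n})<2^{1/K}2^{-m}\le2^{1-m}$. Markov's inequality finishes the proof.
\end{proof}

\lowerthm*
\begin{proof}
Draw the obstruction $W$ and a uniform target $F\in W$, and put $\theta=m/\log|W|\le1$. Independently draw inputs $X_1,X_2,\dots$ and let
\[
Q_k=\prod_{i=1}^kq_W(X_i,F(X_i))\in(0,1].
\]
Given $(W,F)$, the factors are independent and identically distributed. Jensen's inequality and condition (i) give
\begin{equation}\label{eq:jensen}
\E Q_k^\theta\ge(1-\eps)^k .
\end{equation}

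Given $W$ and the inputs, $Q_k$ depends only on the cell of $F$, and its values on distinct cells sum to at most one. Suppose that, under this conditioning, an event $\cE$ holds for at most $\ell$ values of $F$ in each cell. The conditional mean of $Q_k\sind_\cE$ is then at most $\ell/|W|$. By concavity,
\begin{equation}\label{eq:kraft}
\E\bigl[Q_k^\theta\sind_\cE\mid W,X_1,\dots,X_k\bigr]\le(\ell/|W|)^\theta .
\end{equation}

For the first claim, take any learner, condition on its internal randomness, and let $\cE$ be the event that it succeeds with $n$ examples. We may take $\ell=1$. Then \eqref{eq:jensen} and \eqref{eq:kraft} give $1-n\eps\le2^{-m}+1-\PP(\cE)$, and so $p_n\le2^{-m}+n\eps$.

For the second claim, take $k=2n$ and use the rule of Proposition~\ref{prop:list}. The inputs determine one list inside each cell. These lists, together with singletons for the unlisted hypotheses, form a partition $\cP$ with parts of size at most $\eps^{-m}$. It is independent of $(W,F)$, so condition (ii) applies to it. Let $\cE$ be the event that $F$ is listed and $|W\cap\cP(F)|\le\sqrt{|W|}$. Now \eqref{eq:kraft} holds with $\ell=\sqrt{|W|}$, and its right-hand side equals $2^{-m/2}$. Bounding $Q_{2n}^\theta$ by one outside $\cE$, we obtain
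\[
(1-\eps)^{2n}\le2^{-m/2}+2^{1-m}+2^{1-m}e^{8n\eps}/p_n .
\]
Suppose that $n\eps\le m/32$. Since $1-\eps\ge4^{-\eps}$, the left-hand side is at least $2^{-m/8}$. Also $e^{8n\eps}\le e^{m/4}\le2^{3m/8}$. For $m\ge8$ we have $2^{-m/2}+2^{1-m}\le\frac122^{-m/8}$. Rearranging gives $p_n\le4\cdot2^{-m/2}$.

Finally, let $n<m/(32\eps)$. If $m\ge8$, then $p_n\le1/4$. If $m<8$, then $n\eps<1/4$ and the first claim gives $p_n<3/4$. Hence $n^*\ge m/(32\eps)$ for every obstruction.
\end{proof}

\upperthm*
\begin{proof}
A union bound shows that $n^*$ is finite, so $2\le\Lambda<\infty$ by Theorem~\ref{thm:lower}. Set
\[
L=\log(4\min\{1/\Delta,|\cH|\}),\qquad J=\lceil\log L\rceil+5,\qquad K=2^{J-3},\qquad t=\lfloor3\Lambda\rfloor,
\]
and $\theta_j=2^{j-J}$ for $0\le j\le J$. Then $L\ge2$, $K\ge4L$, $8\theta_0=1/K$, $\theta_J=1$ and $t>2\Lambda$. We use $J+1$ batches of $16t$ examples each. Their total size is at most $48\Lambda(\log L+7)\le384\Lambda\log L$.

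By Lemma~\ref{lem:rank}(a), it suffices to succeed with probability $3/4$ when the target $F$ is uniform on a known nonempty $\cF\subset\cH$. Let $C_j(f)$ be the cell of $f$ after the first $j$ batches, with $C_0(f)=\cH$. Call a set $W$ \emph{$j$-slow} if
\[
|W|\ge2\qquad\text{and}\qquad d_{\theta_j}(W)\le\theta_j\log|W|/t .
\]

Start from $R_0=\cF$ and perform stages $j=0,\dots,J$. At stage $j$, as long as the remaining hypotheses contain a $j$-slow set lying in one cell of the first $j$ batches, remove such a set, chosen by a fixed rule. Let $R_{j+1}$ be what remains of $R_j$. A set $W$ removed at stage $j$ has \emph{level} $\lfloor\theta_j\log|W|\rfloor$. The removals are made in all cells, so stages $0,\dots,j$ depend only on the inputs of the first $j$ batches and not on $F$. The learner returns a member of $R_{J+1}$ consistent with all $J+1$ batches, if there is one.

\emph{Step 1: one batch doubles the moment.}
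Let $W_0$ be a nonempty set with no $j$-slow subset, and let the target be uniform on $W_0$. Let $W_k$ consist of the members of $W_0$ consistent with $k$ fresh examples, and put $Y_k=|W_k|^{16\theta_j}$. Given these examples, the target is uniform on $W_k$. The conditional mean of $Y_{k+1}$ is therefore
\[
Y_k\bigl(1-d_{16\theta_j}(W_k)\bigr)\le Y_k\bigl(1-d_{\theta_j}(W_k)\bigr)
\le Y_k\Bigl(1-\frac{\log Y_k}{16t}\Bigr)\le Y_k^{1-1/(16t)} .
\]
This also holds when $|W_k|=1$. Iterating with Jensen's inequality, and using $(1-1/(16t))^{16t}\le1/2$, we get
\begin{equation}\label{eq:hyper}
\E|W_{16t}|^{16\theta_j}\le|W_0|^{8\theta_j}.
\end{equation}

\emph{Step 2: the removed sets are spread out.}
Fix $m\ge1$ and a partition $\cP$ of $\cH$ with parts of size at most $2^{Km}$. We claim that
\begin{equation}\label{eq:spread}
\PP\Bigl(F\text{ is removed in a set }W\text{ of level }m\text{ and }|W\cap\cP(F)|>\sqrt{|W|}\Bigr)\le2^{-3m}.
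\end{equation}
For $0\le j\le J$, define
\[
Z_j=\sind(F\in R_j)\,|\cP(F)\cap R_j\cap C_j(F)|^{8\theta_j}.
\]
Let $\mathcal G_j$ be generated by the first $j$ labeled batches, the part $\cP(F)$, and the indicators $\sind(F\in R_i)$ for $i\le j+1$. Then $Z_j$ is $\mathcal G_j$-measurable.

Let $j<J$. If $F\notin R_{j+1}$, then $Z_{j+1}=0$. Otherwise, given $\mathcal G_j$, the target is uniform on
\[
W_0=\cP(F)\cap R_{j+1}\cap C_j(F),
\]
which has no $j$-slow subset by construction. Since $8\theta_{j+1}=16\theta_j$, inequality \eqref{eq:hyper} gives $\E[Z_{j+1}\mid\mathcal G_j]\le|W_0|^{8\theta_j}\le Z_j$. So $(Z_j)$ is a nonnegative supermartingale, and $Z_0\le(2^{Km})^{1/K}=2^m$.

On the event in \eqref{eq:spread}, let $j$ be the stage at which $W$ is removed. Then $W\subset R_j\cap C_j(F)$, so $Z_j\ge|W|^{4\theta_j}\ge2^{4m}$. The maximal inequality for nonnegative supermartingales proves \eqref{eq:spread}.

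\emph{Step 3: the target is rarely removed.}
No removed set has level zero. Indeed, if $|W|\ge2$ and $\theta_j<1/\log|W|$, then \eqref{eq:d} and \eqref{eq:fano} give
\[
d_{\theta_j}(W)\ge\theta_j\log|W|\cdot d_{1/\log|W|}(W)\ge\theta_j\log|W|/\Lambda>\theta_j\log|W|/t .
\]

For $m\ge1$, let $a_m$ be the probability that $F$ is removed in a set of level $m$. Suppose that $a_m>0$, and let $W$ have the law of that set conditionally on this event. The removals are independent of $F$, so under this conditioning $F$ is uniform on $W$. If $j$ is the stage of removal, then $m\le\theta_j\log|W|<2m$. Hence $|W|\ge2^m$ and
\[
d_{m/\log|W|}(W)\le d_{\theta_j}(W)\le\eps:=\min\{1/2,\,2m/t\}.
\]
Thus $W$ satisfies condition (i). Since $m/\eps\ge t/2>\Lambda$, it must violate condition (ii) for some fixed partition $\cP$ with parts of size at most $\eps^{-m}$.

These parts have size at most $2^{Km}$. If $|\cH|\le1/\Delta$, this follows from $|\cH|\le2^L$. Otherwise, \eqref{eq:d} gives $\eps\ge d_{\theta_j}(W)\ge\theta_0\Delta/2$, and so
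\[
\log(1/\eps)\le J+1+(L-2)\le L+\log L+5\le4L\le K .
\]
We may therefore apply \eqref{eq:spread}, which yields $a_m2^{1-m}\le2^{-3m}$. Summing over $m$,
\[
\PP(F\notin R_{J+1})\le\sum_{m\ge1}2^{-2m-1}=1/6 .
\]

\emph{Step 4: the last batch eliminates the remaining rivals.}
Condition on the first $J$ batches and on $F=f\in R_{J+1}$. List $R_{J+1}\cap C_J(f)$ as $f=f_1,f_2,\dots$ in nondecreasing order of $r_k=\PP(f_k(X)\ne f(X))$. For $k\ge2$, the set $\{f_1,\dots,f_k\}$ is not $J$-slow. With the triangle inequality, this gives
\[
(\log k)/t<d_1(\{f_1,\dots,f_k\})\le2r_k .
\]
So $f_k$ is consistent with the last batch with probability at most $e^{-16tr_k}\le k^{-8}$. The learner fails with probability at most $1/6+\sum_{k\ge2}k^{-8}<1/4$.
\end{proof}

\symthm*
\begin{proof}
Since $\rho$ is invariant, applying $g$ to a sample labeled by $h$ produces a sample from $\rho$ labeled by $gh$. A symmetric learner thus has the same success probability on all members of $Gh$, and this probability is at most $p_n$.

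Conversely, consider the learner that returns a uniform consistent member of $Gh$, or a uniform member of $Gh$ if none is consistent. It is symmetric. Its success probability on $h$ therefore equals its average over the orbit, which is $\E N(Gh,S_n)/|Gh|\ge p_n$ by Lemma~\ref{lem:rank}(a). So the best success probability of a symmetric learner on $h$ is exactly $p_n$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\swapcor*
\begin{proof}
Write $h_v=g_1^{v_1}\cdots g_N^{v_N}h$, with indices added modulo two. Invariance of $\rho$ gives $\PP(h_v(X)\ne h_{v+e_i}(X))\le r$ for all $v$ and $i$. Draw $v$ uniformly, and independently draw a uniform set $I\subset\{1,\dots,N\}$ of size $2^m$. Let $W=\{h_{v+e_i}:i\in I\}$. Then $m/\log|W|=1$ and $d_1(W)\le2r$, which is condition (i).

For (ii), fix a partition with parts of size at most $(2r)^{-m}$. Write $F=h_u$, where $u=v+e_i$ and $i$ is uniform on $I$. Then $u$ is uniform and independent of $(i,I)$. The event in (ii) requires $h_{u+e_i+e_j}\in\cP(h_u)$ for some $j\in I\setminus\{i\}$.

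For fixed $i$, the vectors $e_i+e_j$ with $j\ne i$ are linearly independent. After a change of basis they are edge directions of the hypercube. A set $V$ of vertices of the hypercube induces a graph of average degree at most $\log|V|$ \citep{hart}. So, on average over $u$, at most $m\log(1/(2r))$ indices $j\ne i$ have $h_{u+e_i+e_j}\in\cP(h_u)$. Each of them lies in $I$ with probability $(2^m-1)/(N-1)\le2^m/N$. The probability in (ii) is thus at most
\[
2^mm\log(1/(2r))/N\le m4^{-m}\le2^{1-m}.
\]
The bound on the sample size follows from Theorem~\ref{thm:sym}.
\end{proof}

\mixcor*
\begin{proof}
The expectation in condition (i) is linear in $\rho$, and condition (ii) does not involve $\rho$. An obstruction for $\rho$ is therefore an obstruction for some $\rho_i$. This proves the first claim, and Theorem~\ref{thm:lower} then gives $\Lambda(\cH,\rho)\le32n$. The same theorem gives $\Delta\ge1/(2n)$ under each $\rho_i$, and hence under $\rho$. Theorem~\ref{thm:upper} completes the proof, with $C=384\cdot32$.
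\end{proof}

\sharpprop*
\begin{proof}
Let $M=2^s$ and $\cX=\{0,1\}^s\times\{0,1\}^s$. Let $G$ be the group of binary arrays $v=(v_{i,b})_{1\le i\le s,\ b\in\{0,1\}}$ under addition modulo two. For $a\in\{0,1\}^s$, write $v[a]=(v_{i,a_i})_{i\le s}$. The group acts by $v\cdot(a,z)=(a,z+v[a])$ and fixes the labels. The orbit of $h_0(a,z)=\sind(z=0)$ consists of the $4^s$ functions
\[
h_v(a,z)=\sind(z=v[a]).
\]
Let $\rho_a$ be uniform on $\{a,\bar a\}\times\{0,1\}^s$, where $\bar a$ is the bitwise complement of $a$. These distributions are invariant, and their average $\rho$ is uniform on $\cX$. If $v\ne v'$, then $v[a]\ne v'[a]$ for at least half of all $a$, and for exactly half if $v$ and $v'$ differ in one entry. Hence $\Delta=1/M$ under $\rho$.

Under $\rho_a$, the two positive inputs $(a,v[a])$ and $(\bar a,v[\bar a])$ together determine $v$. Each has mass $1/(2M)$. A sample of size $5M$ misses one of them with probability at most $2e^{-5/2}<1/4$.

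Now sample $n\le\tau M$ inputs from $\rho$, where $\tau=(\log s-3)/10$, and let the target be $h_0$. For $i\le s$, let rival $i$ be $h_v$, where $v$ has a single one, in position $(i,0)$. It disagrees with $h_0$ exactly when $a_i=0$ and $z\in\{0,e_i\}$. By Markov's inequality, the number $k$ of positive examples is at most $8\tau$ with probability at least $7/8$. Condition on the positions of the positive examples, and assume that $k\le8\tau$.

A positive example eliminates each rival independently with probability $1/2$. A negative example eliminates at most one rival, and eliminates any given rival with probability $\eta=1/(2(M-1))\le1/M$. Each rival therefore survives with probability
\[
\sigma=2^{-k}(1-\eta)^{n-k}\ge2^{-8\tau}4^{-\tau}=8/s .
\]
Two given rivals both survive with probability $4^{-k}(1-2\eta)^{n-k}\le\sigma^2$. By Chebyshev's inequality, the probability that no rival survives is at most $1/(s\sigma)\le1/8$.

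The cell of the target thus has at least two members with probability at least $49/64$. By symmetry, $\E N(\cH,S_n)/|\cH|$ is the expected reciprocal of the size of this cell. Lemma~\ref{lem:rank}(a) gives $p_n\le1-49/128<3/4$, and so $n^*(\cH,\rho)>\tau M$.
\end{proof}

\end{document}
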